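# Comparing the two Fourier tests for nested models

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiménez-Gamero, Batsidis and Alba-Fernández (2016) gave two tests based on characteristic functions for choosing between nested models. One uses a difference of distances and the other an estimated variance. We compare them against contiguous alternatives, for smooth and possibly misspecified models with nonsingular Hessian and covariance matrices. If the eigenvalues in their null limits are all equal, the tests have the same limiting power. Otherwise, consider any level and any sphere of alternatives at a given Hellinger distance from the null hypothesis. The distance test has the larger minimum power, and the larger mean power over the worst fraction $s$ of directions, for every $s\in(0,1]$. The variance test has the larger maximum power. These facts follow from an inequality for Gaussian quadratic forms, which compares any two finite-dimensional weighted chi-square tests whose ordered weights have a monotone ratio.

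**Keywords** Empirical characteristic function · Model selection · Local power · Weighted chi-square test · FKG inequality

## 1 Introduction

This paper is about a choice that has to be made whenever nested models are compared through their characteristic functions (CFs). Jiménez-Gamero et al. (2016), henceforth JBA, adapted the model selection tests of Vuong (1989) to the discrepancy

$$D^2(c_1,c_2)=\int|c_1(t)-c_2(t)|^2\,dW(t),$$

where $W$ is a probability measure on $\mathbb R^d$ with a positive even density. For nested models, their Sect. 3.4 offers two rules. The *distance rule* selects the larger model when it reduces $D^2$ significantly. The *variance rule* selects it when the estimated variance of that reduction is significantly positive. Both have the correct asymptotic level, and no preference is expressed. Which one should be used?

With likelihoods and a correct model the question does not arise, since the information matrix equality makes both statistics asymptotically chi-square. JBA point out that this equality fails for CFs, so the rules can differ even when the model is correct. Later work on model selection, such as Shi (2015) for likelihoods and Brück et al. (2023) for kernel distances, has concentrated on size control and pivotal limits. To our knowledge, the powers of the two rules have not been compared.

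In the limit, one observes $Y\sim N_m(\delta,I)$ and tests $\delta=0$ with either $\sum\lambda_jY_j^2$ or $\sum\lambda_j^2Y_j^2$. Both tests are admissible (Birnbaum 1955), so neither can be uniformly better. Wald (1943) showed that equal weights maximize the mean power on spheres, but this does not rank two tests with unequal weights. Mathew and Nordström (1997) ordered the directions of $\delta$ for *fixed* weights; see Wang (2026) for a recent use of that ordering. Comparisons between different weights are available in limiting regimes, such as levels tending to zero (Gregory 1980) or separation rates of kernel tests (Balasubramanian et al. 2021; Hagrass et al. 2024).

The closest exact results concern central distributions. Diaconis and Perlman (1990) conjectured that the distribution functions of two weighted sums of independent gamma variables with a common shape cross only once when one weight vector majorizes the other. The case of two summands is understood (see also Kochar and Xu 2011). Yu (2017) proved the conjecture for shapes at least $1$ and disproved it for smaller shapes, including the shape $1/2$ that occurs here.

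We show that a monotone ratio of the weights gives an exact ordering of noncentral powers, in every finite dimension and at every level. The ordering concerns the whole distribution of power over the directions of the alternative, and single crossing for shape $1/2$ under this condition is a consequence. The main step is to write the derivative of the power along a path of weights as a covariance on a sphere. In suitable coordinates, the FKG inequality determines its sign.

Section 2 states the Gaussian inequality and Sect. 3 applies it to the two rules. Section 4 shows how large the difference can be, and Sect. 5 works out an example. Section 6 concludes. All proofs are in Sect. 7.

We use the following notation: a prime denotes transposition; $Pf=\int f\,dP$; $x\circ y$ is the coordinatewise product; $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$; $S$ is the unit sphere and $\omega$ the uniform probability on $S$; $\Phi$ is the standard normal distribution function; $\xrightarrow{\mathcal L}$ denotes convergence in distribution.

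## 2 Weighted chi-square tests

Let $m\ge2$, $\alpha\in(0,1)$ and $Z\sim N_m(0,I)$. For $a\in(0,\infty)^m$, let $q_a=q_a(\alpha)$ be the upper $\alpha$ point of $Q_a=\sum a_jZ_j^2$. The level $\alpha$ test with weights $a$ has power

$$\beta_a(\delta)=\Pr\Big\{\sum_j a_j(Z_j+\delta_j)^2>q_a\Big\}.$$

We say that $b$ is *steeper* than $a$ if $b$ is not a multiple of $a$ and

$$a_1\ge\dots\ge a_m,\qquad b_1/a_1\ge\dots\ge b_m/a_m .$$

For $\tau\in(0,\infty)^m$, consider the ellipsoid of alternatives $\{\tau\circ v:v\in S\}$. For $s\in(0,1]$, the mean power over the worst fraction $s$ of directions is

$$\Pi_a(\tau,s)=\min\Big\{\int\beta_a(\tau\circ v)\,\varpi(v)\,d\omega(v):\ 0\le\varpi\le 1/s,\ \int\varpi\,d\omega=1\Big\}.\tag{1}$$

It equals the mean power when $s=1$ and tends to the minimum power as $s\to0$. For a sphere, $\tau=(\rho,\dots,\rho)$, we write $\Pi_a(\rho,s)$.

**Theorem 1** *Let $b$ be steeper than $a$, and suppose that*

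$$\tau_1\ge\dots\ge\tau_m,\qquad \tau_1^2/a_1\le\dots\le\tau_m^2/a_m,\tag{2}$$

*which is true for every sphere. Then the following hold for every $\alpha\in(0,1)$.*

(a) *$\Pi_a(\tau,s)>\Pi_b(\tau,s)$ for all $s\in(0,1]$.*

(b) *On the ellipsoid, both powers attain their minimum at $\tau_me_m$ and their maximum at $\tau_1e_1$. Moreover,*

$$\beta_a(\tau_me_m)>\beta_b(\tau_me_m),\qquad \beta_a(\tau_1e_1)<\beta_b(\tau_1e_1).$$

Part (a) is strict second-order stochastic dominance of the power in a random direction. Part (b) shows that it cannot be improved to first-order dominance. It also shows that some restriction on the surface of alternatives is unavoidable.

The next result includes a comparison that needs no choice of surface. Let $z=\Phi^{-1}(1-\alpha)$. The most powerful test against a single $\delta$ has power $\Phi(|\delta|-z)$, and the *maximal shortcoming* of the test with weights $a$ is $\sup_\delta\{\Phi(|\delta|-z)-\beta_a(\delta)\}$.

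**Corollary 1** *Let $b$ be steeper than $a$.*

(a) *At every level, the maximal shortcoming is strictly smaller for $a$ than for $b$.*

(b) *The ratio $q_b(\alpha)/q_a(\alpha)$ is strictly decreasing in $\alpha$. In particular, the distribution functions of $Q_a$ and $Q_b$ cross at most once.*

*Remark 1* Majorization cannot replace steepness. Theorem 2 of Yu (2017) gives positive $a,b\in\mathbb R^3$, with $a$ majorized by $b$, for which the two distribution functions cross at least three times. Our proof of Corollary 1(b) yields at most one crossing whenever $\Pi_a(\rho,1)\ge\Pi_b(\rho,1)$ for all $\alpha$ and $\rho$. For Yu's pair, this inequality must therefore fail at some level and radius.

*Remark 2* Let $G$ be positive and nondecreasing on $(0,\infty)$. Replacing the weights $a_j$ by $G(a_j)$ never increases the mean power on spheres, whatever $m$ and $a$ are, if and only if $G(x)/x$ is nondecreasing. Sufficiency is Theorem 1. For necessity, take $m=2$ and apply the theorem with the two tests interchanged.

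## 3 Nested models

### 3.1 Statement of the problem

Let $\mathcal F=\{c(\cdot;\theta):\theta\in\Theta\subseteq\mathbb R^k\}$ be a family of CFs, with submodel $\mathcal G=\{c(\cdot;\phi(\gamma)):\gamma\in\Gamma\subseteq\mathbb R^r\}$. We take $m=k-r\ge2$ and allow $r=0$. Define

$$\ell(x,\theta)=\int|e^{\mathrm it'x}-c(t;\theta)|^2\,dW(t),\qquad h(x;\theta)=-\tfrac12\nabla_\theta\ell(x,\theta),\qquad R_P(\theta)=P\ell(\cdot,\theta).$$

If $P$ has CF $c_P$, then $R_P(\theta)$ differs from $D^2(c_P,c(\cdot;\theta))$ by a constant. The null hypothesis $H_0$ is the set of all populations $P$ with $\inf_\Theta R_P=\inf_\Gamma R_P(\phi(\cdot))$. Neither model has to contain $P$.

Let $\mathbb P_n$ be the empirical measure of an independent sample $X_1,\dots,X_n$. Let $\hat\theta$ and $\hat\gamma$ minimize $R_{\mathbb P_n}(\theta)$ and $R_{\mathbb P_n}(\phi(\gamma))$, and put $\hat\xi(x)=\ell(x,\hat\theta)-\ell(x,\phi(\hat\gamma))$. The distance rule and the variance rule reject $H_0$ for large values of

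$$-nT=-n\,\mathbb P_n\hat\xi\qquad\text{and}\qquad T_\sigma=\tfrac n4\{\mathbb P_n\hat\xi^{\,2}-(\mathbb P_n\hat\xi)^2\},$$

respectively. We fix $P\in H_0$ and assume the following.

**Assumption 1** $R_P$ and $R_P(\phi(\cdot))$ have interior minimizers $\theta_*$ and $\gamma_*$, with $\theta_*=\phi(\gamma_*)$. Each is well separated, that is, the infimum outside any neighborhood exceeds the minimum. The map $\phi$ is twice continuously differentiable near $\gamma_*$, and its Jacobian $J$ at $\gamma_*$ has rank $r$.

**Assumption 2** On a neighborhood of $\theta_*$, the function $c(t;\cdot)$ is twice continuously differentiable for $W$-almost all $t$. On that neighborhood, $|\nabla_\theta c|^2$ and $|\nabla^2_\theta c|$ are bounded by a $W$-integrable function of $t$.

**Assumption 3** With $h=h(\cdot;\theta_*)$, the matrices $D_2=\frac12\nabla^2R_P(\theta_*)$ and $A=P(hh')$ are positive definite.

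Assumption 2 is the smoothness condition of JBA. The other two guarantee consistency of the estimators and existence of the inverses below. Put

$$M=D_2^{-1}-J(J'D_2J)^{-1}J',\qquad B=A^{1/2}MA^{1/2}.$$

The matrix $B$ is positive semidefinite of rank $m$. Let $\lambda_1\ge\dots\ge\lambda_m>0$ be its nonzero eigenvalues, with orthonormal eigenvectors $o_j$. The functions $\psi_j=o_j'A^{-1/2}h$ are bounded, centered and orthonormal in $L_2(P)$.

It is convenient to place both rules in one family. Let $\hat A$ and $\hat B$ be the plug-in estimators, obtained with $\mathbb P_n,\hat\theta,\hat\gamma$ in place of $P,\theta_*,\gamma_*$. For $p\ge0$, set

$$T_p=\Delta_n'\hat A^{1/2}\hat B^{\,p-2}\hat A^{1/2}\Delta_n,\qquad \Delta_n=\sqrt n\{\hat\theta-\phi(\hat\gamma)\},$$

where the power of $\hat B$ is taken over its nonzero eigenvalues. For every statistic, the critical value may be any sequence converging in probability under $P$ to the upper $\alpha$ point of the null limit. The estimated quantiles of JBA have this property.

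The alternatives are populations $P_n$, not necessarily in $\mathcal F$, such that

$$\int\Big\{\sqrt n\,(dP_n^{1/2}-dP^{1/2})-\tfrac12g\,dP^{1/2}\Big\}^2\to0\tag{3}$$

for some $g\in L_2(P)$ with $Pg=0$. Put $\delta_j=P(\psi_jg)$. Every $\delta\in\mathbb R^m$ arises in this way. The Hellinger distance is defined by $\mathrm H^2(P,\tilde P)=\int(dP^{1/2}-d\tilde P^{1/2})^2$.

### 3.2 Main results

The first result identifies the limiting powers and gives the spheres $|\delta|=\rho$ an intrinsic meaning.

**Theorem 2** *Suppose that Assumptions 1–3 and (3) hold.*

(a) *When sampling from $P_n$, we have $-nT-T_1\to0$ and $T_\sigma-T_2\to0$ in probability, and*

$$T_p\xrightarrow{\mathcal L}\sum_{j=1}^m\lambda_j^p(Z_j+\delta_j)^2,\qquad p\ge0.$$

(b) *$2\sqrt n\,\inf_{\tilde P\in H_0}\mathrm H(P_n,\tilde P)\to|\delta|$.*

Thus the two rules have limiting powers $\beta_\lambda$ and $\beta_{\lambda^2}$, where $\lambda^p=(\lambda_1^p,\dots,\lambda_m^p)$. These coincide if $\lambda_1=\lambda_m$. The next theorem covers every other case.

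**Theorem 3** *Suppose that Assumptions 1–3 hold and $\lambda_1>\lambda_m$. Then, at every level, the limiting powers against the alternatives (3) satisfy the following.*

(a) *On every sphere $|\delta|=\rho>0$, the distance rule has strictly larger minimum power than the variance rule, and $\Pi_\lambda(\rho,s)>\Pi_{\lambda^2}(\rho,s)$ for all $s\in(0,1]$.*

(b) *The distance rule has strictly smaller maximal shortcoming.*

(c) *On every such sphere, the variance rule has strictly larger maximum power.*

*The same statements hold with $T_p$ and $T_{\tilde p}$ in place of the distance and variance rules, whenever $0\le p<\tilde p$.*

*Remark 3* The statistic $T_0$ is a sandwich Wald statistic in the sense of White (1982), with a $\chi^2_{k-r}$ null limit. Its optimality is classical. The new information is the ordering among the suboptimal members of the family, which include the two rules of JBA.

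## 4 On the size of the difference

Theorem 3 gives the sign of the difference in mean power. Its size can approach $1-\alpha$, whatever weight is used and even when the smaller model is correct.

**Theorem 4** *Let $P$ be any population with a density, let $W$ be as in Sect. 1, and let $\alpha,\varepsilon\in(0,1)$. There are nested models satisfying Assumptions 1–3, with $c_P\in\mathcal G$, and a radius $\rho>0$ with the following property. On the sphere $|\delta|=\rho$, the limiting power of the distance rule exceeds $1-\varepsilon$ everywhere, while the mean limiting power of the variance rule is less than $\alpha+\varepsilon$.*

The number of parameters in this construction grows as $\varepsilon\to0$. The next section shows a substantial difference with only four restrictions.

## 5 A numerical example

Let $\mathcal F$ consist of the nonsingular bivariate normal laws, and let $\mathcal G$ consist of those with mean zero and scalar covariance matrix. Take $P=N_2(0,I)$ and $W=N_2(0,\zeta I)$, $\zeta>0$. Parametrize $\mathcal F$ so that its scores at $P$ are the orthonormal functions

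$$x_1,\quad x_2,\quad \tfrac12(x_1^2-x_2^2),\quad x_1x_2,\quad \tfrac12(|x|^2-2).$$

The last is the score of $\mathcal G$. By orthogonal invariance, $A$ and $D_2$ are diagonal.

Each of the first four scores is a harmonic polynomial $H$, homogeneous of degree $l=1$ or $2$. It satisfies $\int e^{\mathrm it'x}H(x)\,dP(x)=\mathrm i^lH(t)e^{-|t|^2/2}$. Hence the corresponding component of $h$ is

$$\zeta^l(1+\zeta)^{-l-1}H(x)\exp[-\zeta|x|^2/\{2(1+\zeta)\}],$$

and Gaussian integration gives

$$D_{2,jj}=\frac{\zeta^l}{(1+2\zeta)^{l+1}},\qquad A_{jj}=\frac{\zeta^{2l}}{\{(1+\zeta)(1+3\zeta)\}^{l+1}}.$$

Since $\lambda_j=A_{jj}/D_{2,jj}$, we obtain

$$\lambda\propto(1,1,\kappa,\kappa),\qquad \kappa=\frac{\zeta(1+2\zeta)}{(1+\zeta)(1+3\zeta)}<\frac23 .$$

So the two rules differ for every $\zeta$, and Theorem 3 applies.

One may prefer to consider only normal alternatives, at Fisher distance $\rho/\sqrt n$ from $\mathcal G$. These give an ellipsoid with $\tau_j^2=\rho^2D_{2,jj}^2/A_{jj}$. Here $\tau_3^2/\tau_1^2=1-\zeta^2/(1+2\zeta)^2$ lies between $3/4$ and $1$, so (2) holds. Theorem 1 therefore gives the same ranking for these alternatives.

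Table 1 reports limiting powers for $\zeta=1$, where $\kappa=3/8$. By Theorem 1(b), the extreme powers of $T_p$ are the upper tail probabilities of $\chi_2^2+\kappa^p\chi^2_2(\rho^2)$ and $\chi^2_2(\rho^2)+\kappa^p\chi_2^2$, with independent summands. The critical values are $9.488$, $6.929$ and $6.295$ for $p=0,1,2$. The entries come from the Poisson mixture representation of the noncentral chi-square law.

**Table 1** Limiting power on the sphere $|\delta|=\rho$, for $\alpha=0.05$

| $\rho$ | Distance, min | Variance, min | Distance, max | Variance, max | $T_0$ |
|---|---|---|---|---|---|
| 2 | 0.14 | 0.07 | 0.40 | 0.41 | 0.32 |
| 3 | 0.34 | 0.10 | 0.76 | 0.77 | 0.66 |
| 4 | 0.66 | 0.18 | 0.95 | 0.96 | 0.91 |
| 5 | 0.90 | 0.35 | 1.00 | 1.00 | 0.99 |

At these radii, the variance rule gains at most about $0.01$ in the best direction and loses up to $0.55$ in the worst.

## 6 Conclusions

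Under Assumptions 1–3, and with contiguous alternatives grouped by their Hellinger distance from $H_0$, the distance rule is never worse than the variance rule in minimum power, mean power or any lower-tail mean. It is strictly better unless all the eigenvalues are equal. The variance rule is attractive only when there is prior information pointing to the leading eigendirections. Without such information, $T_0$ is at least as good as both by the same criteria.

The results are asymptotic and local, and they concern nested models. For overlapping models, JBA use $T_\sigma$ as a preliminary test. Whether flatter weights at that stage improve the whole two-stage procedure remains open.

## 7 Proofs

A *transfer* replaces $(x_i^2,x_j^2)$ by $(x_i^2-\epsilon,\,x_j^2+\epsilon)$, where $i<j$ and $0<\epsilon\le x_i^2$, and leaves the other coordinates unchanged. A function on $\mathbb R^m$ or $S$ is *descending* if it depends only on the squared coordinates and no transfer increases it. It is *strictly descending* if, in addition, every transfer with $(i,j)=(1,m)$ decreases it. A function is *(strictly) ascending* if its negative is (strictly) descending.

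The first lemma extends the rotation monotonicity of Mathew and Nordström (1997) to the form that we need.

**Lemma 1** *Let $\nu$ be the standard normal law on $\mathbb R^m$ or the law $\omega$, and let $f$ be bounded, measurable and descending. Then $x\mapsto\int e^{x'z}f(z)\,d\nu(z)$ is descending. The same holds with "ascending" in place of "descending".*

*Proof* The integral is even in each coordinate. Fix $i<j$, and let $\vartheta_0$ and $\vartheta$ be the polar angles of $(x_i,x_j)$ and $(z_i,z_j)$. We must show that the integral is nonincreasing in $\vartheta_0\in[0,\pi/2]$.

Condition on $z_i^2+z_j^2$ and on the other coordinates of $z$. Then $\vartheta$ is uniform. As a function of $\vartheta$, $f$ is even, has period $\pi$ and is nonincreasing on $[0,\pi/2]$. It is therefore, almost everywhere, a constant plus a nonnegative mixture of the indicators of $\{\operatorname{dist}(\vartheta,\pi\mathbb Z)<u\}$, $0<u\le\pi/2$.

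The constant contributes a term independent of $\vartheta_0$. Each indicator contributes a positive multiple of $\int_{-u}^u\cosh\{R\cos(\vartheta_0-\vartheta)\}\,d\vartheta$, for some $R\ge0$. The derivative of this expression in $\vartheta_0$ is

$$\cosh\{R\cos(\vartheta_0+u)\}-\cosh\{R\cos(\vartheta_0-u)\}.$$

This is nonpositive, because $\cos^2(\vartheta_0-u)-\cos^2(\vartheta_0+u)=\sin2\vartheta_0\sin2u\ge0$. The ascending case follows by changing sign. □

**Lemma 2** *Let $U$ have an $\omega$-density proportional to $\exp(\sum\kappa_ju_j^2)$, where $\kappa_1\ge\dots\ge\kappa_m$. If $f_1$ and $f_2$ are continuous and strictly descending on $S$, then $\operatorname{cov}\{f_1(U),f_2(U)\}>0$.*

*Proof* Put $S_j=U_1^2+\dots+U_j^2$ and $V_j=S_j/S_{j+1}$ for $j<m$, so that $S_j=V_j\cdots V_{m-1}$. Under $\omega$, the $V_j$ are independent $\mathrm{Beta}(j/2,1/2)$ variables. Relative to this product law, $V=(V_1,\dots,V_{m-1})$ has density proportional to $e^{\Psi(V)}$, where

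$$\Psi(V)=\sum_{j<m}(\kappa_j-\kappa_{j+1})V_j\cdots V_{m-1}.$$

All mixed second derivatives of $\Psi$ are nonnegative on $(0,1)^{m-1}$, so the density is multivariate totally positive of order two. Under such a law, any two bounded coordinatewise nondecreasing functions have nonnegative covariance. This is the FKG inequality (Fortuin et al. 1971; Karlin and Rinott 1980, Theorem 4.2).

Lowering $V_j$, with the other $V_i$ fixed, shrinks $U_1^2,\dots,U_j^2$ by a common factor and adds the removed mass to $U_{j+1}^2$. This is a sequence of transfers. When $j=m-1$, it includes a transfer from $1$ to $m$. Hence $f_1$ and $f_2$ are nondecreasing in $V$ and strictly increasing in $V_{m-1}$.

Let $\tilde V=(V_1,\dots,V_{m-2})$. Then

$$\operatorname{cov}(f_1,f_2)=E\operatorname{cov}(f_1,f_2\mid\tilde V)+\operatorname{cov}\{E(f_1\mid\tilde V),E(f_2\mid\tilde V)\}.$$

The first term is positive, since two strictly increasing functions of one nondegenerate variable have positive covariance.

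For the second term, note that $\Psi$ is $V_{m-1}$ times a nondecreasing function of $\tilde V$. The conditional law of $V_{m-1}$ therefore increases with $\tilde V$ in likelihood ratio order. So both conditional expectations are nondecreasing in $\tilde V$, and the second term is nonnegative by the FKG inequality. □

*Proof of Theorem 1* The proof has four steps.

*Step 1. Dependence on the direction.* We have

$$\beta_a(\delta)=e^{-|\delta|^2/2}E\big[e^{\delta'Z}\,1\{Q_a>q_a\}\big].$$

The indicator is a descending function of $Z$, so $\beta_a$ is descending by Lemma 1. It is also nondecreasing in each $|\delta_j|$.

A transfer in $v$ lowers $\tau_i^2v_i^2$ by $\tau_i^2\epsilon$ and raises $\tau_j^2v_j^2$ by $\tau_j^2\epsilon\le\tau_i^2\epsilon$. Hence $v\mapsto\beta_a(\tau\circ v)$ is descending. Its maximum on $S$ is thus at $e_1$ and its minimum at $e_m$. The same argument applies to $b$, since $b_1\ge\dots\ge b_m$.

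*Step 2. The derivative along a path of weights.* Let $\eta_j=\log(b_j/a_j)$ and $N(u)=\sum\eta_ju_j^2$. The $\eta_j$ are nonincreasing and $\eta_1>\eta_m$, so $N$ is strictly descending.

For $y\in[0,1]$, let $q(y)$ be the upper $\alpha$ point of $\sum a_je^{y\eta_j}Z_j^2$. It is continuously differentiable by the implicit function theorem. Put $a_j(y)=a_je^{y\eta_j}/q(y)$, which is nonincreasing in $j$. Let $\beta_y$ be the power of the test with these weights, so that $\beta_0=\beta_a$ and $\beta_1=\beta_b$. With $\varphi=\Phi'$,

$$1-\beta_y(\delta)=\int_{|x|\le1}p_y(x)\,dx,\qquad p_y(x)=\prod_ja_j(y)^{-1/2}\varphi\{a_j(y)^{-1/2}x_j-\delta_j\}.$$

Writing a dot for $d/dy$, differentiation gives

$$\dot p_y=-\tfrac12\sum_j(\eta_j-\dot q/q)\,\frac{\partial}{\partial x_j}(x_jp_y).$$

By the divergence theorem,

$$\dot\beta_y(\delta)=C_y\,e^{-|\delta|^2/2}\,E_y\Big[\{N(U)-\dot q/q\}\exp\Big\{\sum_j\delta_ja_j(y)^{-1/2}U_j\Big\}\Big].$$

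Here $C_y>0$ does not depend on $\delta$, and $U$ has the law in Lemma 2 with $\kappa_j=-1/\{2a_j(y)\}$. Since $\beta_y(0)=\alpha$ for all $y$, setting $\delta=0$ shows that $\dot q/q=E_yN(U)$. Therefore

$$\dot\beta_y(\delta)=C_y\,e^{-|\delta|^2/2}\operatorname{cov}_y\Big[N(U),\ \exp\Big\{\sum_j\delta_ja_j(y)^{-1/2}U_j\Big\}\Big].\tag{4}$$

*Step 3. Part (b).* Take $\delta=\tau_je_j$. By sign symmetry, the exponential in (4) can be replaced by $\cosh\{\tau_ja_j(y)^{-1/2}U_j\}$. This function is strictly descending for $j=1$ and strictly ascending for $j=m$. Lemma 2 gives $\dot\beta_y(\tau_1e_1)>0$ and $\dot\beta_y(\tau_me_m)<0$. Integrating over $y$ and using Step 1 proves (b).

*Step 4. Part (a).* Let $\varpi$ be any bounded ascending probability density on $S$, and define

$$L(x)=\int e^{x'v}\,e^{-|\tau\circ v|^2/2}\,\varpi(v)\,d\omega(v).$$

The factor $e^{-|\tau\circ v|^2/2}\varpi(v)$ is a product of nonnegative ascending functions, so $L$ is ascending by Lemma 1. By sign symmetry, $e^{x'v}$ can be replaced in the integral by $\prod_j\cosh(x_jv_j)$. Hence $L$ is strictly increasing in each $|x_j|$.

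Put $w_j=\tau_ja_j(y)^{-1/2}$. By (2), the $w_j$ are nondecreasing, and $w_1<w_m$ when $y>0$. A transfer in $u$ lowers $w_i^2u_i^2$ by $w_i^2\epsilon$ and raises $w_j^2u_j^2$ by at least as much. The increase is strictly larger when $(i,j)=(1,m)$ and $y>0$. Thus $u\mapsto L(w\circ u)$ is strictly ascending for $y>0$. By (4) and Lemma 2,

$$\frac d{dy}\int\beta_y(\tau\circ v)\varpi(v)\,d\omega(v)=C_y\operatorname{cov}_y\{N(U),L(w\circ U)\}<0,\qquad y>0.$$

Consequently,

$$\int\beta_a(\tau\circ v)\varpi(v)\,d\omega(v)>\int\beta_b(\tau\circ v)\varpi(v)\,d\omega(v).\tag{5}$$

The minimum in (1) is attained by a density equal to $1/s$ where $\beta_a(\tau\circ v)$ is below its $s$-quantile, to $0$ where it is above, and to a suitable constant where it equals that quantile. This density is a nonincreasing function of $\beta_a(\tau\circ v)$, so it is ascending by Step 1. For this choice, the left side of (5) is $\Pi_a(\tau,s)$ and the right side is at least $\Pi_b(\tau,s)$. □

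*Proof of Corollary 1* (a) By Theorem 1(b), the maximal shortcoming for $a$ is the supremum over $\rho$ of $\Phi(\rho-z)-\beta_a(\rho e_m)$. This function is continuous, positive for $\rho>0$ by the Neyman–Pearson lemma, and tends to zero at $0$ and at $\infty$. It therefore attains its supremum at some $\rho>0$. At that point the corresponding function for $b$ is strictly larger.

(b) Let $\alpha<\tilde\alpha$, and define $u>0$ by $1+u=q_a(\alpha)/q_a(\tilde\alpha)$. If $\delta\sim N_m(0,uI)$, then

$$E\beta_a(\delta)=\Pr\{(1+u)Q_a>q_a(\alpha)\}=\tilde\alpha.$$

Condition on $|\delta|$ and apply Theorem 1(a) with $s=1$. This gives $\Pr\{(1+u)Q_b>q_b(\alpha)\}<\tilde\alpha$, that is, $q_b(\alpha)>(1+u)q_b(\tilde\alpha)$, as claimed. □

*Proof of Theorem 2* (a) We first sample from $P$. By Assumption 2 and dominated convergence, the first two derivatives of $\ell(x,\cdot)$ are bounded and continuous near $\theta_*$, uniformly in $x$. If $c_n$ is the empirical CF, then

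$$\sup_\theta|D(c_n,c(\cdot;\theta))-D(c_P,c(\cdot;\theta))|\le D(c_n,c_P)=o_P(1).$$

So $\hat\theta$ and $\hat\gamma$ are consistent by Assumption 1.

Since $Ph=0$, the vector $G_n=\sqrt n\,\mathbb P_nh$ is bounded in probability, and the Hessian of $R_P(\phi(\cdot))$ at $\gamma_*$ is $2J'D_2J$. Expanding the two estimating equations gives

$$\sqrt n(\hat\theta-\theta_*)=D_2^{-1}G_n+o_P(1),\qquad \sqrt n(\hat\gamma-\gamma_*)=(J'D_2J)^{-1}J'G_n+o_P(1).$$

Hence $\Delta_n=MG_n+o_P(1)$. Put $Y_{nj}=\sqrt n\,\mathbb P_n\psi_j$. Expanding $R_{\mathbb P_n}$ at its minimizer and using $MD_2M=M$, we obtain

$$-nT=\Delta_n'D_2\Delta_n+o_P(1)=G_n'MG_n+o_P(1)=\sum_j\lambda_jY_{nj}^2+o_P(1).\tag{6}$$

Also, $\sqrt n\,\hat\xi(x)=-2h(x)'\Delta_n+o_P(1)$ uniformly in $x$, and $A^{1/2}\Delta_n=\sum_j\lambda_jY_{nj}o_j+o_P(1)$. It follows that

$$T_\sigma=\Delta_n'A\Delta_n+o_P(1)=\sum_j\lambda_j^2Y_{nj}^2+o_P(1).$$

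The estimators $\hat A$ and $\hat B$ are consistent, and $\hat B$ has rank $m$ with probability tending to one. So $T_p=\sum_j\lambda_j^pY_{nj}^2+o_P(1)$ as well.

Under (3), the laws of the sample are contiguous to those under $P$, and $(Y_{n1},\dots,Y_{nm})'\xrightarrow{\mathcal L}N_m(\delta,I)$ by Le Cam's third lemma (van der Vaart 1998, Example 6.7 and Lemma 25.14). This proves (a).

(b) Put $f=\sum\delta_j\psi_j$. This function is bounded, $Pf^2=|\delta|^2$, and (3) gives $\sqrt n\,P_nf\to|\delta|^2$.

For the lower bound, note that the infimum is $O(n^{-1/2})$, because $P\in H_0$. Take any $\tilde P_n\in H_0$ with $\mathrm H(P_n,\tilde P_n)=O(n^{-1/2})$. Then $\tilde P_n$ is within $O(n^{-1/2})$ of $P$ in total variation, so the derivation of (6) applies with $\tilde P_n$ in place of $\mathbb P_n$. The left side of (6) is now zero. Hence $\sqrt n\,\tilde P_n\psi_j\to0$ for every $j$, and $\sqrt n(P_nf-\tilde P_nf)\to|\delta|^2$. By the Cauchy–Schwarz inequality,

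$$P_nf-\tilde P_nf\le \mathrm H(P_n,\tilde P_n)\Big\{\int f^2(dP_n^{1/2}+d\tilde P_n^{1/2})^2\Big\}^{1/2}.$$

The last factor tends to $2|\delta|$. Therefore $\liminf2\sqrt n\,\mathrm H(P_n,\tilde P_n)\ge|\delta|$.

For the upper bound, observe that $P\{\psi_j(g-f)\}=0$ for all $j$. So $P\{h(g-f)\}$ lies in the kernel of $M$, and it equals $D_2Jx$ for some $x\in\mathbb R^r$. Put

$$\theta_n=\phi(\gamma_*+x/\sqrt n),\qquad d\tilde P_n=\{1+n^{-1/2}u_n'(h-P_nh)\}\,dP_n,$$

and choose $u_n$ so that $\tilde P_nh(\cdot;\theta_n)=0$. This is the linear equation

$$\operatorname{cov}_{P_n}\{h(\cdot;\theta_n),h\}\,u_n=-\sqrt n\,P_nh(\cdot;\theta_n).$$

Its matrix tends to $A$, and its right side tends to $-P(hg)+D_2Jx=-P(hf)$. Since $f$ is a linear combination of the components of $h$, it follows that $u_n'h\to-f$ uniformly. Thus $\tilde P_n$ is a probability measure for large $n$, and $4n\,\mathrm H^2(P_n,\tilde P_n)\to|\delta|^2$.

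For large $n$, the function $R_{\tilde P_n}$ is strictly convex on a fixed ball around $\theta_*$, and by Assumption 1 its global minimum lies in that ball. Its critical point $\theta_n\in\phi(\Gamma)$ is therefore the global minimizer, and $\tilde P_n\in H_0$. □

*Proof of Theorem 3* By Theorem 2(a) and contiguity, the test based on $T_p$ has limiting power $\beta_{\lambda^p}(\delta)$. The distance and variance rules correspond to $p=1$ and $p=2$. If $\lambda_1>\lambda_m$ and $0\le p<\tilde p$, then $\lambda^{\tilde p}$ is steeper than $\lambda^p$. Now apply Theorem 1 and Corollary 1(a). □

*Proof of Theorem 4* We first show that every positive vector $\lambda_1\ge\dots\ge\lambda_m$ occurs, up to a common factor. On the centered functions in $L_2(P)$, let $Kf$ be the centered version of

$$x\mapsto\iint\cos\{t'(x-y)\}\,f(y)\,dW(t)\,dP(y).$$

The operator $K$ is compact and self-adjoint. It is positive definite, because

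$$P(fKf)=\int\Big|\int e^{\mathrm it'y}f(y)\,dP(y)\Big|^2dW(t)$$

and $W$ has a positive density. Hence it has bounded orthonormal eigenfunctions $\chi_j$, with positive eigenvalues $\nu_j\downarrow0$.

Rescale $\lambda$ so that $\lambda_1=\nu_m$, and choose $l\ge m$ with $\nu_{l+1}<\lambda_m$. Put $f_j=\chi_j+u_j\chi_{l+j}$ for $j\le m$. Let $\mathcal F$ consist of the laws $(1+\sum\theta_jf_j)\,dP$, with $\theta$ in a small ball around zero, and let $\mathcal G$ contain only $P$. Then $h_j=Kf_j$, and Assumptions 1–3 hold. The matrices $D_2=(P(f_iKf_j))$ and $A=(P(Kf_i\,Kf_j))$ are diagonal, and the eigenvalues of $B$ are

$$\frac{\nu_j^2+u_j^2\nu_{l+j}^2}{\nu_j+u_j^2\nu_{l+j}},\qquad j\le m.$$

As $u_j$ varies, this ratio takes every value in $(\nu_{l+j},\nu_j]$. That interval contains $\lambda_j$, which proves the claim.

Now take $\lambda\propto(1,m^{-1/2},\dots,m^{-1/2})$ and $\rho^2=m^{3/4}$, and let $m\to\infty$. At the least favorable point $\rho e_m$, the limiting distance statistic, with first weight scaled to one, has mean exceeding its null mean by $m^{1/4}$. Its variance is bounded, both there and under the null. By Chebyshev's inequality, its minimum power tends to one.

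The limiting variance statistic is proportional to

$$(Z_1+\delta_1)^2+m^{-1}\sum_{j\ge2}(Z_j+\delta_j)^2.$$

If $\delta$ is uniform on the sphere, then $E\delta_1^2=m^{-1/4}\to0$ and the second term tends to one in probability. The statistic thus converges in law to $1+\chi_1^2$, as it does when $\delta=0$. Its mean power tends to $\alpha$. □

## References

Balasubramanian, K., Li, T., Yuan, M. (2021). On the optimality of kernel-embedding based goodness-of-fit tests. *Journal of Machine Learning Research*, *22*, 1–45.

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Annals of Mathematical Statistics*, *26*, 21–36.

Brück, F., Fermanian, J.-D., Min, A. (2023). Distribution free MMD tests for model selection with estimated parameters. arXiv:2305.07549.

Diaconis, P., Perlman, M. D. (1990). Bounds for tail probabilities of weighted sums of independent gamma random variables. In *Topics in statistical dependence* (pp. 147–166). Hayward: IMS.

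Fortuin, C. M., Kasteleyn, P. W., Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, *22*, 89–103.

Gregory, G. G. (1980). On efficiency and optimality of quadratic tests. *The Annals of Statistics*, *8*, 116–131.

Hagrass, O., Sriperumbudur, B. K., Li, B. (2024). Spectral regularized kernel goodness-of-fit tests. arXiv:2308.04561.

Jiménez-Gamero, M. D., Batsidis, A., Alba-Fernández, M. V. (2016). Fourier methods for model selection. *Annals of the Institute of Statistical Mathematics*, *68*, 105–133.

Karlin, S., Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *Journal of Multivariate Analysis*, *10*, 467–498.

Kochar, S., Xu, M. (2011). The tail behavior of the convolutions of gamma random variables. *Journal of Statistical Planning and Inference*, *141*, 418–428.

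Mathew, T., Nordström, K. (1997). Inequalities for the probability content of a rotated ellipse and related stochastic domination results. *The Annals of Applied Probability*, *7*, 1106–1117.

Shi, X. (2015). A nondegenerate Vuong test. *Quantitative Economics*, *6*, 85–121.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.

Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica*, *57*, 307–333.

Wald, A. (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. *Transactions of the American Mathematical Society*, *54*, 426–482.

Wang, P. (2026). Finite-sample calibration and power benchmarks in two-sample random-integration tests. arXiv:2611.00865.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica*, *50*, 1–25.

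Yu, Y. (2017). On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma random variables. *The Annals of Applied Probability*, *27*, 3893–3910.
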